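# A Short Analysis of Iterative Water-Filling for Gaussian Vector Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence gives elementary proofs of the theorems of Yu, Rhee, Boyd, and Cioffi on iterative water-filling. The setting is a Gaussian multiple-access channel with $K$ users, $m$ output dimensions, known nonzero channel matrices, positive definite noise covariance, and one power constraint per user. A single trace inequality, with no dual variables, yields the optimality condition, convergence to the sum capacity from any starting point, and the bound on the loss after one iteration from the zero starting point. The last proof takes a few lines and improves the bound from $(K-1)m/2$ to $(m/2)\log K$ nats. Convergence of the covariance matrices themselves, for which the original argument is incomplete, is also proved, whether or not the optimum is unique.**

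***Index Terms*—Convex optimization, error bounds, Gaussian channels, multiple-access channels, sum capacity, water-filling.**

## I. Introduction

In a Gaussian vector multiple-access channel, $K$ transmitters with separate power budgets share a receiver with $m$ output dimensions. The sum capacity is the maximum of a log-determinant over the transmit covariance matrices. For one user, the maximizer is given by water-filling. For several users, Cheng and Verdú [2] characterized the optimum on channels with intersymbol interference, and Médard [3] proposed optimizing one user at a time on multipath channels.

Yu, Rhee, Boyd, and Cioffi [1] treated arbitrary channel matrices. In their algorithm, the users take turns water-filling against the noise and the current interference. They state three theorems:

1. A set of covariances is optimal exactly when every user is water-filling against the others.
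2. From any starting point, the sum rate converges to the sum capacity and the covariances converge to an optimal set.
3. One iteration from the zero starting point comes within $(K-1)m/2$ nats of the sum capacity.

The first theorem is proved in [1] through the Karush–Kuhn–Tucker conditions. The third is proved by deriving a dual program and comparing its duality gap with $K$ single-user duality gaps. Zhu and Vu [4] follow the same route for per-antenna constraints. For the second theorem, Hong, Wang, Razaviyayn, and Luo [5] show that the error in the sum rate is $O(1/n)$ after $n$ iterations.

The convergence of the matrices is more delicate. It is inferred in [1] from the fact that each step either raises the sum rate or changes nothing. This does not exclude an endless drift along the set of optimal solutions, which need not be a single point. Indeed, exact block minimization of a smooth convex function can produce bounded iterates that do not converge [6]. Such drift is usually excluded by an error bound for polyhedral constraints [7], or by the Kurdyka–Łojasiewicz inequality of real-analytic geometry [8], [9].

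The contribution here is a self-contained proof of all three theorems. Apart from the convergence of the matrices, everything follows directly from the first-order condition for maximizing a determinant. The main simplification is in the third theorem, where the dual program disappears and the bound improves to $(m/2)\log K$. This bound appears to be new for the algorithm, and its growth in $K$ is of the right order. The proof that the matrices converge is longer than the paragraph given to it in [1], because it supplies the missing step. It uses only linear algebra and a separating hyperplane.

Several ingredients are known. The first-order condition is the one behind the equivalence theorem of Kiefer and Wolfowitz [10]. The proof of convergence of the sum rate specializes the descent and cost-to-go estimates of [5]. Lemma 3 is a form of Sturm's error bound [11], reproved here by the facial reduction of Borwein and Wolkowicz [12]. The telescoping sum that follows it is Łojasiewicz's device, as used in [8], [9]. The monotonicity of the inverse covariance in Theorem 3 is already used in [1], and it also underlies the analysis of greedy online algorithms in [13]. Finishing such an estimate with the inequality of arithmetic and geometric means is familiar from work on Nash welfare [14].

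Section II fixes the notation. Section III derives the trace inequality and the optimality condition. Section IV analyzes the algorithm, and Section V concludes.

## II. Problem Formulation

The channel is

$$\boldsymbol Y=\sum_{i=1}^K H_i\boldsymbol X_i+\boldsymbol Z,$$

where the $H_i$ are known real matrices with $m$ rows, and $\boldsymbol Z$ is Gaussian with covariance $S_z>0$. No rank condition is imposed on $H_i$. A user with $H_i=0$ has no effect on the output and is omitted. The covariance $S_i$ of $\boldsymbol X_i$ is *feasible* if $S_i\ge0$ and $\operatorname{tr}(S_i)\le P_i$. Write

$$Q_i=H_iS_iH_i^T,\qquad W=S_z+\sum_{i=1}^K Q_i .$$

The sum rate is $\frac12\log|W|-\frac12\log|S_z|$, and the sum capacity is its maximum over feasible covariances [1, Sec. II].

As $S_i$ ranges over its feasible values, $Q_i$ ranges over a compact convex set $\mathcal Q_i$ of positive semidefinite matrices. Hence $W$ ranges over the compact convex set $\mathcal W=S_z+\sum_i\mathcal Q_i$. A star marks an optimal solution, so $W^*=S_z+\sum_iQ_i^*$ maximizes $\log|W|$ over $\mathcal W$.

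Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and inequalities between symmetric matrices refer to the semidefinite order.

## III. Sum Capacity

### A. Single-User Water-Filling

A *water-filling covariance* of user $i$ against noise $N>0$ is a feasible $S_i$ that maximizes $\log|N+H_iS_iH_i^T|$. Its explicit formula is never needed. The following lemma takes its place.

*Lemma 1:* Let $\mathcal V$ be a convex set of positive definite matrices, all at most $\beta I$. For $A,B\in\mathcal V$,

$$\log|B|-\log|A|\le\operatorname{tr}[A^{-1}(B-A)]-\frac{\|B-A\|^2}{2\beta^2}. \tag{1}$$

Moreover, $A$ maximizes $\log|\cdot|$ over $\mathcal V$ if and only if

$$\operatorname{tr}[A^{-1}(B-A)]\le0\quad\text{for all }B\in\mathcal V. \tag{2}$$

In that case,

$$\|B-A\|^2\le2\beta^2(\log|A|-\log|B|)\quad\text{for all }B\in\mathcal V. \tag{3}$$

*Proof:* Put $D=B-A$ and $V=A+tD$ for $0\le t\le1$. The first derivative of $\log|V|$ at $t=0$ is $\operatorname{tr}(A^{-1}D)$. The second derivative is $-\|V^{-1/2}DV^{-1/2}\|^2\le-\|D\|^2/\beta^2$. Taylor's theorem gives (1). At a maximizer the first derivative is nonpositive, which is (2). Conversely, (1) and (2) give (3), so $A$ is a maximizer. □

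### B. Multiuser Water-Filling

*Theorem 1:* Feasible covariances $S_1,\dots,S_K$ achieve the sum capacity if and only if each $S_i$ is a water-filling covariance against $S_z+\sum_{j\ne i}Q_j$.

*Proof:* A joint maximizer is a maximizer in each variable. Conversely, if every user is water-filling, then (2) gives $\operatorname{tr}[W^{-1}(Q_i'-Q_i)]\le0$ for all $Q_i'\in\mathcal Q_i$. Adding over $i$ gives (2) for the set $\mathcal W$. □

## IV. Iterative Water-Filling

### A. Algorithm

*Algorithm 1 ([1]):* Start from positive semidefinite matrices $S_1,\dots,S_K$. In each iteration, for $i=1,\dots,K$ in turn, replace $S_i$ by a water-filling covariance against $S_z+\sum_{j\ne i}Q_j$, computed from the current values of the other users.

Within an iteration, let $W_0$ be the initial value of $W$, and let $W_i$ be its value just after user $i$ is updated.

*Theorem 2:* From any starting point,

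(a) the sum rate converges to the sum capacity, and

(b) $(S_1,\dots,S_K)$ converges to an optimal set of covariances.

*Proof of (a):* Let $S^{(n)}=\operatorname{diag}(S_1,\dots,S_K)$ be the block diagonal matrix of covariances after iteration $n\ge1$. Its blocks are feasible. Let $\mathcal F$ be the set of optimal solutions, written in the same form. Define the gap and the gain by

$$\delta_n=\log|W^*|-\log|W(S^{(n)})|,\qquad g_n=\delta_{n-1}-\delta_n\quad(n\ge2).$$

The constants in $O(\cdot)$ below do not depend on $n$.

Fix $n\ge2$. The matrix $W_i$ maximizes $\log|\cdot|$ over the convex subset of $\mathcal W$ obtained by varying user $i$ alone. This subset contains $W_{i-1}$. So each step has a nonnegative gain, which is at most $g_n$, and (3) gives

$$\|W_i-W_{i-1}\|=O(\sqrt{g_n}). \tag{4}$$

Since every $W_i\ge S_z$, it follows that $\|W_K^{-1}-W_i^{-1}\|=O(\sqrt{g_n})$.

Let $Q_i$ denote the updated values, and take for $S^*$ a point of $\mathcal F$ nearest to $S^{(n)}$. By (2), $\operatorname{tr}[W_i^{-1}(Q_i^*-Q_i)]\le0$. Together with (1), this gives

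$$\begin{aligned}
\delta_n&\le\sum_i\operatorname{tr}[W_K^{-1}(Q_i^*-Q_i)]\\
&\le\sum_i\operatorname{tr}[(W_K^{-1}-W_i^{-1})(Q_i^*-Q_i)]
=O\big(\sqrt{g_n}\,\operatorname{dist}(S^{(n)},\mathcal F)\big).
\end{aligned} \tag{5}$$

The distance is bounded, and $g_n\to0$ because $\sum_{n\ge2}g_n\le\delta_1$. Hence $\delta_n\to0$. □

### B. Convergence of the Covariance Matrices

By part (a), every limit point of $S^{(n)}$ is optimal. This already proves (b) when the optimum is unique. In general, two more facts are needed. The first recovers $S_i$ from $Q_i$ through the pseudoinverse $H_i^+$.

*Lemma 2:* Every water-filling covariance satisfies $\operatorname{tr}(S_i)=P_i$ and $S_i=H_i^+Q_i(H_i^+)^T$.

*Proof:* If power were left over, adding a small multiple of $I$ to $S_i$ would raise the determinant, since $H_i\ne0$. So every maximizer has trace $P_i$. Let $\Pi=H_i^+H_i$ be the orthogonal projection onto the row space of $H_i$. The matrix $\Pi S_i\Pi$ is feasible and gives the same $Q_i$, so it too has trace $P_i$. Thus $\operatorname{tr}[(I-\Pi)S_i(I-\Pi)]=0$. As $S_i\ge0$, this forces $S_i=\Pi S_i\Pi=H_i^+Q_i(H_i^+)^T$. □

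In particular, the water-filling covariance is unique, because $Q_i$ is unique by (3).

The second fact is that a positive semidefinite matrix which nearly solves a linear system is near a positive semidefinite solution.

*Lemma 3 (Sturm):* Let $\mathcal A$ be a linear map from the symmetric $d\times d$ matrices to a Euclidean space. Suppose that $\mathcal G=\{Y\ge0:\mathcal A(Y)=b\}$ is nonempty. Then, uniformly for $S$ in any bounded set of positive semidefinite matrices,

$$\operatorname{dist}(S,\mathcal G)=O\big(\epsilon^{1/2^d}\big),\qquad\text{where }\epsilon=\|\mathcal A(S)-b\|.$$

*Proof:* Use induction on $d$, the case $d=0$ being trivial. Note that $\epsilon$ is bounded. By linear algebra, the affine space $\mathcal L=\{Y:\mathcal A(Y)=b\}$ contains a matrix $S'$ with $\|S'-S\|=O(\epsilon)$.

Suppose that $\mathcal L$ contains some $Y>0$. Put $t=\|S'-S\|/\lambda_{\min}(Y)$. Then $(S'+tY)/(1+t)$ lies in $\mathcal G$ and is within $O(\epsilon)$ of $S$.

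Otherwise, a hyperplane separates $\mathcal L$ from the open cone of positive definite matrices. This gives a nonzero $M\ge0$ with $\operatorname{tr}(MY)\le0$ on $\mathcal L$. A linear function bounded above on an affine space is constant there. The constant is zero, since $\mathcal G$ is nonempty. Hence

$$\operatorname{tr}(MS)=\operatorname{tr}[M(S-S')]=O(\epsilon).$$

Choose an orthonormal basis in which $M$ is diagonal and $M_{dd}>0$. Then $S_{dd}=O(\epsilon)$, and $Y_{dd}=0$ for every $Y\in\mathcal G$. By the inequality $S_{jd}^2\le S_{jj}S_{dd}$, the last row and column of $S$ are $O(\sqrt\epsilon)$. Likewise, those of every $Y\in\mathcal G$ vanish.

Setting the last row and column of $S$ to zero moves $S$ by $O(\sqrt\epsilon)$, keeps it positive semidefinite and bounded, and leaves a residual $O(\sqrt\epsilon)$. The induction hypothesis, applied to the restriction of $\mathcal A$ to the leading $(d-1)\times(d-1)$ block, finishes the proof. □

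*Proof of Theorem 2(b):* By Lemma 2, the change in $S_i$ during iteration $n\ge2$ is $H_i^+(W_i-W_{i-1})(H_i^+)^T$. So (4) gives $\|S^{(n)}-S^{(n-1)}\|=O(\sqrt{g_n})$, and it suffices to show that $\sum_n\sqrt{g_n}$ is finite.

By (3), the matrix $W^*$ is unique. By Lemma 2, optimal solutions use full power. Thus $\mathcal F$ is the set of positive semidefinite solutions of the linear conditions

$$S=\operatorname{diag}(S_1,\dots,S_K),\qquad\operatorname{tr}(S_i)=P_i\ \text{ for all }i,\qquad S_z+\sum_iH_iS_iH_i^T=W^*.$$

The iterate $S^{(n)}$ meets the first two conditions exactly. By (3), it misses the third by $O(\sqrt{\delta_n})$. Lemma 3 gives $\operatorname{dist}(S^{(n)},\mathcal F)=O(\delta_n^\alpha)$ for a fixed $\alpha\in(0,\frac12]$.

Substitute this into (5). Since $g_n$ and $\delta_n$ are at most $\delta_{n-1}$, which is bounded,

$$\delta_{n-1}=g_n+\delta_n=O\big(\sqrt{g_n}\,\delta_{n-1}^{\alpha}\big).$$

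If $\delta_{n-1}>0$, multiply by $\sqrt{g_n}/\delta_{n-1}$ and use the concavity of $x^\alpha$ to obtain

$$\sqrt{g_n}=O\big(g_n\,\delta_{n-1}^{\alpha-1}\big)=O\big(\delta_{n-1}^\alpha-\delta_n^\alpha\big).$$

If $\delta_{n-1}=0$, then $g_n=0$ and the final bound still holds. The right side telescopes, so $S^{(n)}$ converges. Its limit is optimal by part (a). □

### C. Convergence Behavior

The bound for the first iteration needs only (2).

*Theorem 3:* Start Algorithm 1 from $S_1=\dots=S_K=0$, as in [1]. After one iteration, the sum rate is below the sum capacity by at most

$$\frac m2\log K\le\frac{(K-1)m}{2}\quad\text{nats.}$$

*Proof:* With this starting point, $S_z=W_0\le W_1\le\dots\le W_K$, and $W_i$ maximizes $\log|\cdot|$ over $W_{i-1}+\mathcal Q_i$. Since $W^*\le\sum_i(W_{i-1}+Q_i^*)$ and $W_K^{-1}\le W_i^{-1}$,

$$\operatorname{tr}(W_K^{-1}W^*)\le\sum_{i=1}^K\operatorname{tr}[W_i^{-1}(W_{i-1}+Q_i^*)]\le Km,$$

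where each term is at most $m$ by (2). The $m$ eigenvalues of $W_K^{-1}W^*$ are positive and have mean at most $K$. Their product $|W^*|/|W_K|$ is therefore at most $K^m$. □

The following example shows that the logarithm is necessary. It is a nested instance of the kind used in online matching and allocation [15], [16]. Let $m=K$, $S_z=I$, and $P_i=t^i$, and let $H_i$ be the projection onto coordinates $i,\dots,K$.

In the first iteration, user $i$ sees the same noise level on all of its coordinates and divides its power equally among them. So $W_K$ is diagonal, with $j$th entry

$$1+\sum_{i\le j}\frac{t^i}{K-i+1}\sim\frac{t^j}{K-j+1}\qquad(t\to\infty).$$

If each user $j$ instead puts all of its power on coordinate $j$, that entry is $1+t^j$. The ratio of the two determinants tends to $K!$. In the limit, the loss after one iteration is thus at least

$$\frac12\log K!\ge\frac m2(\log K-1).$$

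Hence no bound valid for all channels can replace $\log K$ in Theorem 3 by less than $\log K-1$.

## V. Conclusion

Each water-filling step supplies one trace inequality per competing covariance. Adding these inequalities over the users gives the optimality condition when the matrices $W_i$ are equal, convergence of the sum rate when they are close, and the one-iteration bound when they are increasing. These three arguments use only that each $\mathcal Q_i$ is a compact convex set of positive semidefinite matrices containing zero, so they also apply under per-antenna constraints. The specific form of the power constraint enters only in the proof that the covariance matrices converge.
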